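# Ghost factors in latent Gaussian dynamic factor models for count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work describes the scree plot of the latent correlation matrix estimated from $d$ count series of length $T$ that are driven by $r$ Gaussian dynamic factors. If the Gaussian series were observed, every eigenvalue after the $r$th would be $O_p(1+d/T)$. For counts, we show that once $d\gg\sqrt T$ there are unboundedly many further "ghost" eigenvalues, of both signs and of the larger order $d/\sqrt T$. They converge jointly to the spectrum of an explicit random operator. When the loadings are heterogeneous, no smooth pairwise estimator avoids them. For the inverse link estimator, which includes the tetrachoric matrix, we deduce that positive definiteness holds with probability tending to one exactly when $T\gg d^2$, that Bai–Ng-type criteria break down at $d^2\asymp T\log T$, and that block cross-validation is inconsistent. For bounded counts, a projection removes the ghosts and preserves the weak factors that they hide.

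*MSC2020:* Primary 62H25, 62M10; secondary 60B20, 62H20.

## 1 Introduction

This work asks what the scree plot of an estimated latent correlation matrix shows after the true factors have been counted. The setting is the model of Kim, Düker, Fisher and Pipiras (2023), which extends that of Jia et al. (2023). Each of $d$ count series is obtained by binning a Gaussian series, and the Gaussian series share $r$ dynamic factors. The latent correlation matrix $R$ is estimated one entry at a time, by inverting the link between count and Gaussian correlations. For binary data, the result $\widehat R$ is the tetrachoric matrix of Pearson (1900). The eigenvectors of $\widehat R$ give the loadings, and its eigenvalues are used to choose $r$.

Kim et al. prove consistency of the leading $r$ components, using the concentration bounds of Düker et al. (2024). They study the choice of $r$ by simulation. There, criteria adapted from Bai and Ng (2002) and Onatski (2010) break down, while a new block cross-validation does better. The breakdown is left unexplained, and it is surprising. Raw correlations of discrete data have long been known to contain spurious "difficulty factors" (Ferguson, 1941; McDonald and Ahlawat, 1974). But latent correlations are the standard remedy, and $R$ is exactly a rank $r$ matrix plus a diagonal. If the Gaussian series were observed, all sample eigenvalues after the $r$th would be $O_p(1+d/T)$.

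Existing theory does not say whether $\widehat R$ behaves in the same way. The closest results concern rank correlations of continuous, independent observations. Wegkamp and Zhao (2016) and Han and Liu (2017) bound the spectral norm of the whole error, by about $d/\sqrt T$ when the factors are strong. This does not determine the non-leading eigenvalues, because the error has the same size for observed Gaussian data. Exact spectral limits are known when the population eigenvalues are bounded (Li et al., 2021; Qiu et al., 2023), which excludes strong factors. For polychoric matrices, the evidence we know of comes from simulation (Timmerman and Lorenzo-Seva, 2011; Brandenburg, 2024). Likelihood-based criteria, such as that of Chen and Li (2022), do not use $\widehat R$.

We find that inverting the link removes the spurious factors from the population matrix but leaves them in the sampling error. We call them ghost factors. Our contributions are:

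- A joint limit law for the non-leading eigenvalues at both ends of the spectrum, on the scale $d/\sqrt T$, with no upper restriction on $d$.
- A proof that the limit has infinitely many positive and negative eigenvalues, for every smooth pairwise estimator.
- Sharp thresholds for positive definiteness and for the information criteria, and a proof that block cross-validation is inconsistent.
- A projection that removes the ghosts and recovers the Gaussian noise level, up to an arbitrarily slowly growing factor.

Section 2 recalls the model and the estimator. Section 3 states the limit theory, Section 4 treats the choice of $r$, and Section 5 concludes. All proofs are in Appendix A.

## 2 Latent Gaussian dynamic factor model

### 2.1 Model formulation

Let $\{F_\theta\}_{\theta\in\Theta}$ be a family of distribution functions on $\mathbb N_0$, and set $G_\theta=F_\theta^{-1}\circ\Phi$. For $i\le d$ and $t\le T$, we observe
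$$X_{i,t}=G_{\theta_i}(Z_{i,t}),\qquad Z_{i,t}=\lambda_i'Y_t+\sigma_i\varepsilon_{i,t},\qquad \sigma_i^2=1-|\lambda_i|^2. \tag{2.1}$$
The $\varepsilon_{i,t}$ are i.i.d. $\mathcal N(0,1)$ and independent of the factors $Y_t\sim\mathcal N(0,I_r)$, where $r\ge1$. With $\Lambda=(\lambda_1,\dots,\lambda_d)'$ and $\Sigma_\varepsilon=\operatorname{diag}(\sigma_i^2)$, the latent correlation matrix is $R=\Lambda\Lambda'+\Sigma_\varepsilon$.

We call $a_i=(\lambda_i,\theta_i)$ the *type* of series $i$. For a generic type $a$ we write $\lambda_a$, $\theta_a$ and $\sigma_a$.

### 2.2 Estimation of latent correlations

Let $L_{\theta,\tilde\theta}(\rho)$ be the correlation of $G_\theta(Z)$ and $G_{\tilde\theta}(\tilde Z)$ when $(Z,\tilde Z)$ is standard bivariate normal with correlation $\rho$. The *link estimator* of Kim et al. has unit diagonal and
$$\widehat R_{ij}=L^{-1}_{\widehat\theta_i,\widehat\theta_j}(\widehat R_{X,ij}),\qquad i\ne j, \tag{2.2}$$
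where $\widehat R_X$ is the sample correlation matrix of the counts. An undefined entry is set to any value in $[-1,1]$.

We use this term for three marginal families: categorical on $\{0,\dots,N\}$ with positive probabilities (including Bernoulli), Poisson, and negative binomial with known size. The estimate $\widehat\theta_i$ comes from the sample proportions or the sample mean. Our main theorems cover a wider class of estimators, defined in Assumption L.2.

Throughout, $\widehat e_1\ge\dots\ge\widehat e_d$ are the eigenvalues of $\widehat R$, limits are taken as $d,T\to\infty$, and
$$\tau=d/\sqrt T .$$
For matrices and operators, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

## 3 Theoretical properties

### 3.1 Assumptions

The first group of assumptions concerns the marginals and the estimator.

**Assumption L.1.** The set $\Theta$ is open in a Euclidean space. Each $F_\theta$ is nondegenerate, the maps $\theta\mapsto F_\theta(n)$ are continuous, and every moment of $F_\theta$ is locally bounded in $\theta$.

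**Assumption L.2** (smooth pairwise estimator). We have $\widehat R_{ii}=1$ and
$$\widehat R_{ij}=\Upsilon\Big(\frac1T\sum_{t=1}^TS(X_{i,t},X_{j,t})\Big),\qquad i\neq j,$$
where $S$ is a vector of functions of polynomial growth and $\Upsilon$ is bounded. The functional $\mathsf P\mapsto\Upsilon(\int S\,d\mathsf P)$ is unchanged when the two coordinates are swapped. For all $\theta,\tilde\theta\in\Theta$ and $|\rho|<1$, the function $\Upsilon$ is $C^1$ near $s(\theta,\tilde\theta,\rho)=\mathbb E_\rho S(G_\theta(Z),G_{\tilde\theta}(\tilde Z))$, and
$$\Upsilon(s(\theta,\tilde\theta,\rho))=\rho. \tag{3.1}$$

The second group concerns the factor model.

**Assumption F.1.** The series $\{Y_t\}$ is a stationary, stable Gaussian VAR($p$) with nonsingular innovation covariance. Its law does not depend on $d$ or $T$.

**Assumption F.2.** The empirical distribution of $a_1,\dots,a_d$ converges weakly to a probability measure $\nu$. The support $\mathcal A$ of $\nu$ is a compact subset of $\{|\lambda|<1\}\times\Theta$ that contains all the $a_i$. The matrix $\int\lambda_a\lambda_a'\,\nu(da)$ is nonsingular.

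**Assumption F.3.** Infinitely many different loading vectors occur in $\mathcal A$.

The Bernoulli, Poisson and negative binomial simulation designs of Kim et al. satisfy all of these assumptions.

### 3.2 The ghost operator

For types $a,b$, set $s_{ab}=s(\theta_a,\theta_b,\lambda_a'\lambda_b)$. The influence function of the estimator is
$$\psi_{ab}(x,\tilde x)=\nabla\Upsilon(s_{ab})'\big(S(x,\tilde x)-s_{ab}\big).$$
Let $Y\in\mathbb R^r$, $\varepsilon$ and $\tilde\varepsilon$ be independent and standard normal. Put $X_a=G_{\theta_a}(\lambda_a'Y+\sigma_a\varepsilon)$, and define $\tilde X_b$ in the same way from $\tilde\varepsilon$. Given $Y$, the Hoeffding decomposition of $h_{ab}(Y,\varepsilon,\tilde\varepsilon)=\psi_{ab}(X_a,\tilde X_b)$ is
$$h_{ab}=u_{ab}(Y)+v_{ab}(Y,\varepsilon)+v_{ba}(Y,\tilde\varepsilon)+w_{ab}(Y,\varepsilon,\tilde\varepsilon), \tag{3.2}$$
where $u_{ab}=\mathbb E[h_{ab}\mid Y]$ and $v_{ab}=\mathbb E[h_{ab}\mid Y,\varepsilon]-u_{ab}$.

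Let $\mathcal V$ be the Hilbert space of square integrable functions of $(Y,\varepsilon)$, and set
$$H_0=\Big\{f\in L^2(\nu):\int f(a)\lambda_a\,\nu(da)=0\Big\},\qquad H_1=L^2(\nu;\mathcal V).$$
Let $\mathbb W$ be the centered Gaussian process, indexed by centered square integrable functions of $Y$, with covariance
$$\mathbb E\,\mathbb W(\varphi)\mathbb W(\tilde\varphi)=\sum_{t\in\mathbb Z}\mathbb E\,\varphi(Y_0)\tilde\varphi(Y_t).$$
Define a random self-adjoint operator $\mathbb G$ on $H_0$ and a deterministic operator $B:H_0\to H_1$ by
$$\langle f,\mathbb Gf\rangle=\iint\mathbb W(u_{ab})f(a)f(b)\,\nu(da)\nu(db),\qquad (Bf)(a)=\int v_{ab}f(b)\,\nu(db).$$
Both are Hilbert–Schmidt. Let $\mathcal D$ be multiplication by $\sigma_a^2$, compressed to $H_0\oplus H_1$. The *ghost operator* is
$$\mathcal K_\kappa=\begin{pmatrix}\mathbb G&B^*\\ B&0\end{pmatrix}+\kappa\mathcal D,\qquad \kappa\ge0. \tag{3.3}$$
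The dynamics of the factors enter only through $\mathbb G$.

For a bounded self-adjoint operator $K$, let
$$\mu_k^+(K)=\sup_{\dim E=k}\ \inf_{x\in E,\,\|x\|=1}\langle x,Kx\rangle,\qquad \mu_k^-(K)=-\mu_k^+(-K).$$
For a matrix, these are the $k$th largest and $k$th smallest eigenvalues. They are $1$-Lipschitz in $K$.

### 3.3 Main results

**Theorem 3.1.** *Suppose Assumptions L.1, L.2, F.1 and F.2 hold, and $\sqrt T/d\to\kappa\in[0,\infty)$. Then, for every fixed $k_0$,*
$$\frac{\sqrt T}{d}\big(\widehat e_{r+k},\ \widehat e_{d+1-k}\big)_{k\le k_0}\ \xrightarrow{\ \mathcal L\ }\ \big(\mu_k^+(\mathcal K_\kappa),\ \mu_k^-(\mathcal K_\kappa)\big)_{k\le k_0}.$$

One might hope that a well chosen estimator makes $\mathcal K_0$ vanish. The next result rules this out.

**Theorem 3.2.** *Suppose Assumptions L.1, L.2 and F.1–F.3 hold. Then $B$ has infinitely many nonzero singular values $\beta_1\ge\beta_2\ge\cdots$. Almost surely, for every $k$,*
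$$\min\{\mu_k^+(\mathcal K_0),\,-\mu_k^-(\mathcal K_0)\}\ \ge\ \frac{\beta_k^2}{\beta_k+\|\mathbb G\|}\ >\ 0. \tag{3.4}$$
*In particular, if $\tau\to\infty$, then $\widehat e_{r+k}$ and $-\widehat e_{d+1-k}$ are of exact order $d/\sqrt T$ in probability, for each fixed $k$.*

When $d\asymp T$, the non-leading eigenvalues are therefore of order $\sqrt d$, whereas they stay bounded for observed Gaussian data.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2:*

1. *If $\tau\to0$, then $\mathbb P(\widehat R\succ0)\to1$.*
2. *If $\tau\to\infty$, the number of negative eigenvalues of $\widehat R$ tends to infinity in probability.*
3. *For the link estimator, $\mathbb P(\widehat R\succ0)\to1$ if and only if $T/d^2\to\infty$.*

Part 1 is the usual consequence of an error bound (compare Wegkamp and Zhao, 2016). The converse statements are the new content. By Theorem 3.2, the eigenvalue shift that Kim et al. use to make $\widehat R$ nonnegative definite must be of order $d/\sqrt T$ when $\tau\to\infty$.

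**Remark 3.1.** The sample correlation of observed Gaussian data has influence function $z\tilde z-\rho(z^2+\tilde z^2)/2$. Then $v_{ab}$ is linear in $\lambda_b$, and every term of $u_{ab}$ is linear in $\lambda_a$ or in $\lambda_b$. Hence $\mathcal K_0=0$.

For the tetrachoric correlation of Bernoulli($1/2$) series, by contrast,
$$v_{ab}=\frac\pi2\sqrt{1-(\lambda_a'\lambda_b)^2}\,\big(2X_a-2\Phi(\lambda_a'Y/\sigma_a)\big)\big(2\Phi(\lambda_b'Y/\sigma_b)-1\big),$$
which is not linear in $\lambda_b$. So ghosts appear even when all the marginals are equal.

### 3.4 Assumptions L.1 and L.2

**Lemma 3.1.** *The link estimator satisfies Assumptions L.1 and L.2. Its influence function has the form*
$$\psi_{ab}(x,\tilde x)=c_{ab}\,x\tilde x+g_{ab}(x)+g_{ba}(\tilde x),\qquad c_{ab}>0, \tag{3.5}$$
*with $g_{ab}$ of polynomial growth. For categorical marginals, $\Upsilon$ is $C^\infty$ near each $s(\theta,\tilde\theta,\rho)$.*

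For categorical data, Assumption L.2 admits every bounded symmetric function of the contingency table that is smooth and Fisher consistent at the model. One example is the two-step polychoric correlation of Olsson (1979).

## 4 Selecting the number of factors

### 4.1 Existing rules

Let $P_q(M)$ be the part of the spectral decomposition of $M$ that belongs to its $q$ largest eigenvalues. The information criteria of Kim et al. minimize
$$\mathrm{IC}(q)=\log\Big(\frac1{dT}\|\widehat R-P_q(\widehat R)\|_F^2\Big)+q\,g(d,T),\qquad 1\le q\le r_{\max}.$$
Each of their three penalties satisfies $g(d,T)\asymp\log(d\wedge T)/(d\wedge T)$, and we assume only this.

Their cross-validation splits time into a fixed number $J\ge2$ of equal consecutive blocks. Let $\widehat R^{(j)}$ be computed from block $j$, and $\widehat R^{(-j)}$ from the remaining blocks. The $\theta_i$ may be estimated on these subsamples or on the whole sample. The fitted matrix is $P_q(\widehat R^{(-j)})$ with its diagonal completed to one. Writing $\operatorname{off}$ for the off-diagonal part, the criterion is
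$$\mathrm{MSE}(q)=\frac1J\sum_{j=1}^J\big\|\operatorname{off}\big(\widehat R^{(j)}-P_q(\widehat R^{(-j)})\big)\big\|_F^2 .$$

**Proposition 4.1.** *Suppose the assumptions of Theorem 3.2 hold. In parts 2–4, let $r_{\max}>r$ be fixed.*

1. *If $\tau\to\infty$ and $0<\delta=o_p(\tau)$, then $\#\{k:\widehat e_k>\delta\}\to\infty$ in probability. If also $r_{\max}\to\infty$, the same holds for the gap rule $\max\{k\le r_{\max}:\widehat e_k-\widehat e_{k+1}\ge\delta\}$.*
2. *With probability tending to one, $\mathrm{IC}$ selects $r$ if $d^2/(T\log T)\to0$, and selects $r_{\max}$ if $d^2/(T\log T)\to\infty$.*
3. *For the link estimator, if $\liminf\tau>0$, then $\liminf\mathbb P\big(\mathrm{MSE}(r+1)<\mathrm{MSE}(r)\big)>0$.*
4. *With probability tending to one, $\operatorname{argmax}_{k\le r_{\max}}\widehat e_k/\widehat e_{k+1}=r$, whatever the relative growth of $d$ and $T$.*

Part 1 covers every cutoff of order $1+d/T$. The rule in part 4 is due to Lam and Yao (2012) and Ahn and Horenstein (2013). Its consistency here uses Theorem 3.2: since the ghosts never run out, there is no second large drop in the scree plot.

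### 4.2 Removing the ghosts

Ghosts can also hide genuine weak factors. Enlarge (2.1) to
$$Z_{i,t}=\lambda_i'Y_t+\gamma_i'Y^{\rm w}_t+\sigma_i\varepsilon_{i,t},\qquad \sigma_i^2=1-|\lambda_i|^2-|\gamma_i|^2\ge c>0, \tag{4.1}$$
and let $\Gamma=(\gamma_1,\dots,\gamma_d)'$.

**Assumption W.** The series $(Y_t,Y_t^{\rm w})$ has identity covariance and satisfies F.1. The $a_i=(\lambda_i,\theta_i)$ satisfy F.2. The $\gamma_i$ are independent of each other and of the factors and errors. For some $\ell=O(\tau)$, we have $\mathbb E|\gamma_i|^2\le\ell/d$ and $\sum_i|\mathbb E\gamma_i|^2=o(\ell)$.

Here $\ell$ is the strength of the weak factors, and $\Gamma=0$ is allowed. An example is a factor with a fixed loading on about $\ell$ randomly chosen series.

The terms of (3.2) that create ghosts are smooth functions of the type in at least one index. This suggests regressing out smooth functions of the estimated types. Projected principal components (Fan et al., 2016) also use smooth functions of characteristics, but they keep the part that we discard.

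Let $\widehat\Lambda$ be the $d\times r$ matrix of estimated loadings, so that $\widehat\Lambda\widehat\Lambda'=P_r(\widehat R)$. Put $\widehat a_i=(\widehat\lambda_i,\widehat\theta_i)\in\mathbb R^D$. Consider the Matérn kernel
$$\mathsf k(a,b)=\int_{\mathbb R^D}e^{\mathrm i\xi'(a-b)}(1+|\xi|^2)^{-2D}\,d\xi .$$
Take any sequence $\omega\to\infty$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $(\mathsf k(\widehat a_i,\widehat a_j))_{i,j\le d}$ whose eigenvalues are at most $\omega d/T$.

**Theorem 4.1.** *Consider the link estimator with categorical marginals. Suppose Assumption W holds and $\tau\to\infty$. Then*
$$\|\Pi\widehat R\,\Pi-\Gamma\Gamma'\|=O_p(1+\omega d/T)+o_p(\ell).$$
*If $\ell=o(\tau)$, the eigenvalues of the unprojected matrix $\widehat R$ have the same limit as in Theorem 3.1, as though $\Gamma=0$.*

For example, let $d\asymp T$, and let the eigenvalues of $\Gamma'\Gamma$ be of order $\ell$ with $\omega\ll\ell\ll\sqrt d$. The weak factors then leave no trace in the limiting scree plot, but they are the leading components of $\Pi\widehat R\,\Pi$.

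## 5 Conclusion

Latent correlations estimated pair by pair do not reproduce the spectrum of Gaussian data. With strong factors and $d\gg\sqrt T$, the eigenvalues after the $r$th are governed by the operator (3.3). Changing the pairwise estimator changes this operator but cannot make its rank finite.

Our results are asymptotic, and we report no simulations. They give a mechanism for the failures seen by Kim et al., but they do not show that it is the only one at those sample sizes. We have not evaluated the overfitting probability of cross-validation, which may be small. We have also not analyzed Onatski's data-driven calibration of $\delta$, or extended Theorem 4.1 to unbounded counts.

## Appendix A: Proofs

Two standard devices are used. Hoeffding decompositions of correlation matrices appear in Bandeira et al. (2017) and Li et al. (2021). Finite-rank approximation of kernel matrices appears in Koltchinskii and Giné (2000). Constants $c,C$ do not depend on $d$, $T$ or the types.

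### A.1 Auxiliary results and their proofs

The maximal correlation of two jointly Gaussian families equals their largest linear correlation (Kolmogorov and Rozanov, 1960). Under F.1, the maximal correlation and strong mixing coefficients of $(Y_t,\varepsilon_{i,t},\varepsilon_{j,t})_t$ therefore decay geometrically. For a centered function $f$ of this triple, with value $f_t$ at time $t$, the following facts hold.

- **(P1)** $\mathbb E(T^{-1/2}\sum_tf_t)^2\le C\|f\|_2^2$.
- **(P2)** $\mathbb E(T^{-1/2}\sum_tf_t)^4\le C\|f\|_8^4$.
- **(P3)** For finitely many $f\in L^8$, the normalized partial sum processes converge jointly to a Brownian motion with the long-run covariance.

Summing covariances gives (P1), and also $\mathbb E\,\mathbb W(\varphi)^2\le C\|\varphi\|_2^2$. For (P2) and (P3), see Rio (2017, Chapters 2 and 4).

Let $M(h)$ be the matrix with zero diagonal and $M(h)_{ij}=T^{-1/2}\sum_th_{a_ia_j}(Y_t,\varepsilon_{i,t},\varepsilon_{j,t})$ for $i\neq j$.

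**Lemma A.1.**

1. *The map $(a,b)\mapsto h_{ab}$ is continuous into $L^8$.*
2. *On the product of the two supports, $\psi_{ab}$ is not of the form $g(x)+\tilde g(\tilde x)$.*
3. *We have $\max_{i,j}\mathbb E|\sqrt T(\widehat R-R)_{ij}-M(h)_{ij}|^2\to0$.*

*Proof.* If $a_n\to a$, then $X_{a_n}\to X_a$ almost surely, and all moments stay bounded. This gives part 1.

By (3.1), the function $\rho\mapsto\mathbb E_\rho\psi_{ab}$ has derivative $1$ at $\rho=\lambda_a'\lambda_b$. It would be constant if $\psi_{ab}$ were additive. This gives part 2.

The points $s_{ab}$ form a compact set, and $\Upsilon$ is bounded. Hence
$$|\Upsilon(s_{ab}+\Delta)-\Upsilon(s_{ab})-\nabla\Upsilon(s_{ab})'\Delta|\le|\Delta|\,\varpi(|\Delta|)$$
for a bounded function $\varpi$ with $\varpi(0+)=0$. Take $\Delta$ to be the centered sample mean of $S$. The Cauchy–Schwarz inequality and (P2) give part 3. ∎

Put $N=\widehat R-\Lambda\Lambda'$. By Lemma A.1 and (P1),
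$$\|\widehat R-R\|_F=O_p(\tau),\qquad \|N\|=O_p(1+\tau),\qquad \|N\|_F^2=O_p(d+\tau^2). \tag{A.1}$$
Let $N_0$ be the compression of $N$ to $\Lambda^\perp$, the orthogonal complement of the columns of $\Lambda$.

**Lemma A.2.** *If $\liminf\tau>0$, then $\max_{k\le d-r}|\widehat e_{r+k}-\mu_k^+(N_0)|=o_p(\tau)$.*

*Proof.* Let $n=\|N\|$, and let $s\asymp d$ be the smallest eigenvalue of $\Lambda'\Lambda$. With probability tending to one, $s\ge8n$.

Relative to $\operatorname{col}(\Lambda)\oplus\Lambda^\perp$, the matrix $\widehat R$ has diagonal blocks $A\succeq(s-n)I$ and $N_0$. Its off-diagonal block has norm at most $n$. Since $2n|x||y|\le\frac s2|x|^2+\frac{2n^2}s|y|^2$, the matrix $\widehat R$ lies between the two matrices
$$\operatorname{diag}\big(A\pm\tfrac s2I,\ N_0\pm\tfrac{2n^2}sI\big).$$
In both, the first block carries the $r$ largest eigenvalues. So the maximum in the lemma is at most $2n^2/s=O_p(\tau/\sqrt T)$. ∎

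The next lemma is where discreteness is used. For $g$ of polynomial growth, put $m_b^g(y)=\mathbb E[g(X_b)\mid Y=y]$.

**Lemma A.3.** *Each $m_b^g$ extends to an entire function on $\mathbb C^r$. Let $b_1,\dots,b_n$ have nonzero loadings that are distinct up to sign, with $|\lambda_{b_1}|$ largest. Then there are $\xi\in\mathbb R^r$ and $\delta\in(0,1)$ such that, for every $g$ and real $s$,*
$$m^g_{b_1}(\mathrm is\xi)=O(e^{s^2/2}),\qquad m^g_{b_j}(\mathrm is\xi)=O(e^{(1-\delta)s^2/2})\quad(j\ge2).$$
*If $g$ is not constant on the support of $F_{\theta_{b_1}}$, then $m_{b_1}^g(\mathrm is\xi)$ is not $O(e^{cs^2/2})$ for any $c<1$.*

*Proof.* Put $\alpha_b=\lambda_b/\sigma_b$ and $\chi(z)=g(G_{\theta_b}(\sigma_bz))\phi(z)$, where $\phi$ is the standard normal density. Because $\sigma_b\le1$ and $\mathbb Eg(X_b)^2<\infty$, the function $\chi$ is integrable against every exponential. A shift of variables gives
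$$m_b^g(y)=e^{-(\alpha_b'y)^2/2}\int\chi(z)e^{z\alpha_b'y}\,dz,$$
which is entire. With $\widehat\chi$ denoting the Fourier transform, which is bounded,
$$m_b^g(\mathrm is\xi)=e^{s^2(\alpha_b'\xi)^2/2}\,\widehat\chi(s\,\alpha_b'\xi).$$

Take $\xi=\alpha_{b_1}/|\alpha_{b_1}|^2$. The $\alpha_{b_j}$ are distinct up to sign and $|\alpha_{b_1}|$ is largest, so $|\alpha_{b_j}'\xi|<1$ for $j\ge2$. This gives the upper bounds.

If $m_{b_1}^g(\mathrm is\xi)=O(e^{cs^2/2})$ with $c<1$, then $\widehat\chi$ is integrable. So $\chi$ agrees almost everywhere with a continuous function. But $g\circ G_{\theta_{b_1}}$ is a step function with locally finitely many steps, so it must be constant. ∎

**Lemma A.4.** *Consider the link estimator under F.1–F.3. There are a centered $\varphi\in L^8$ and deterministic unit vectors $f_d\in\Lambda^\perp$ such that $\zeta_T=T^{-1/2}\sum_t\varphi(Y_t)$ has a nondegenerate normal limit and*
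$$\tau^{-1}f_d'(\widehat R-R)f_d=\zeta_T+o_p(1).$$

*Proof.* By F.3, there are $r+1$ types in $\mathcal A$ whose loadings are nonzero and distinct up to sign. They satisfy a nontrivial relation $\sum_jt_j\lambda_{b_j}=0$. Discard those with $t_j=0$, and order the rest as in Lemma A.3.

Let $\varphi_*=\sum_{j,l}t_jt_lu_{b_jb_l}$, and write $m_b$ for $m_b^g$ with $g(x)=x$. By (3.5) and Lemma A.3,
$$\varphi_*(\mathrm is\xi)=t_1^2c_{b_1b_1}m_{b_1}(\mathrm is\xi)^2+O(e^{(1-\delta/2)s^2}).$$
The last assertion of that lemma shows that $\varphi_*\ne0$.

Now replace each point mass in $\sum_jt_j\delta_{b_j}$ by a continuous probability density with respect to $\nu$, supported near $b_j$. Project the resulting function onto $H_0$. The projection subtracts a linear function of $\lambda_a$ whose coefficients tend to zero as the supports shrink. By continuity of $u_{ab}$, and after rescaling, we obtain a continuous $f\in H_0$ of norm one with
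$$\varphi:=\iint u_{ab}f(a)f(b)\,\nu(da)\nu(db)\ne0 .$$

The spectral density of $\{Y_t\}$ is bounded below. So we can write $Y_t=Y_t^0+c\eta_t$, where the $\eta_t$ are i.i.d. standard normal and independent of $\{Y_t^0\}$. Then $\operatorname{Var}\zeta_T\ge\mathbb E\operatorname{Var}(\varphi(Y_1)\mid Y_1^0)>0$. Together with (P3), this gives the nondegenerate limit.

Let $f_d$ be the normalized projection of $d^{-1/2}(f(a_i))_i$ onto $\Lambda^\perp$. It differs from that vector by $o(1)$. Lemma A.1 gives
$$\tau^{-1}f_d'(\widehat R-R)f_d=d^{-2}\sum_{i,j}f(a_i)f(a_j)M(h)_{ij}+o_p(1).$$
Insert (3.2). The $u$-terms contribute $\zeta_T+o_p(1)$, by F.2 and (P1). Given $\{Y_t\}$, the other terms are centered, and they are independent across disjoint pairs $\{i,j\}$. Their contribution therefore has variance $O(1/d)$. ∎

### A.2 Proofs of results in Section 3.3

**Proof of Theorem 3.1.** By Lemmas A.1 and A.2, it suffices to treat the compression of $\tau^{-1}\Sigma_\varepsilon+d^{-1}M(h)$ to $\Lambda^\perp$.

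*Step 1: reduction to finitely many kernels.* Fix $\delta>0$. Since $\mathcal A$ is the support of $\nu$, it can be partitioned into sets $A_1,\dots,A_n$ of arbitrarily small diameter, positive measure and $\nu$-null boundary. Pick $b_l\in A_l$.

On $A_l$, replace $\sigma_a^2$ by $\sigma_{b_l}^2$. On $A_l\times A_k$, replace $h_{ab}$ by the Hermite expansion $\tilde h_{lk}$ of $h_{b_lb_k}$, truncated at a large total degree. This preserves centering and symmetry. We can arrange that both changes are uniformly at most $\delta$, the second in $L^2$. The loadings that define $\Lambda^\perp$ and $H_0$ are not changed.

By (P1), $\mathbb E\|d^{-1}M(h-\tilde h)\|_F^2\le C\delta^2$. In the same way, $\mathcal K_\kappa$ changes by an operator whose norm has second moment at most $C\delta^2$. The $\mu_k^\pm$ are Lipschitz. By Billingsley (1999, Theorem 3.2), it is therefore enough to prove the convergence for the modified kernels.

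Let $I_l=\{i:a_i\in A_l\}$, and decompose $\tilde h_{lk}$ as in (3.2). For distinct $i\in I_l$ and $j\in I_k$,
$$M(\tilde h)_{ij}=U_{lk}+V_{i,k}+V_{j,l}+W_{ij}.$$
Here $U_{lk}$, $V_{i,k}$ and $W_{ij}$ are the sums over $t$ of $\tilde u_{lk}(Y_t)$, $\tilde v_{lk}(Y_t,\varepsilon_{i,t})$ and $\tilde w_{lk}(Y_t,\varepsilon_{i,t},\varepsilon_{j,t})$, each divided by $\sqrt T$. Set $W_{ii}=0$.

*Step 2: negligible terms.* Consider $\mathbb E\,W_{i_1i_2}W_{i_2i_3}W_{i_3i_4}W_{i_4i_1}$ with four distinct indices, and expand it over four times. The function $\tilde w$ has mean zero in each error variable separately. So a term vanishes unless all four times agree, and the expectation is $O(1/T)$.

The other $O(d^3)$ terms of $\mathbb E\operatorname{tr}W^4$ are bounded, by (P2). Hence
$$\mathbb E\|W/d\|^4\le C(T^{-1}+d^{-1})\to0 .$$
Filling the diagonal with $d^{-1}(U_{ll}+2V_{i,l})$ costs $O_p(d^{-1/2})$ in Frobenius norm.

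*Step 3: the remaining matrix.* Let $E_l=\mathbb R^{I_l}$, with orthogonal projection $\mathsf P_l$. In $E_l$, mark the $n+r+1$ vectors
$$x_l=d^{-1/2}(1)_{i\in I_l},\qquad y_{lk}=d^{-1/2}(V_{i,k})_{i\in I_l},\qquad z_{ls}=d^{-1/2}(\lambda_{i,s})_{i\in I_l},$$
where $k\le n$ and $s\le r$. What remains is
$$\tau^{-1}\sum_l\sigma^2_{b_l}\mathsf P_l+\sum_{l,k}\big(U_{lk}\,x_l\otimes x_k+y_{lk}\otimes x_k+x_k\otimes y_{lk}\big), \tag{A.2}$$
compressed to the orthogonal complement of the $r$ vectors $\sum_lz_{ls}$.

The modified $\mathcal K_\kappa$ has exactly the same description. One replaces $\tau^{-1}$ by $\kappa$, $U_{lk}$ by $\mathbb W(\tilde u_{lk})$, and $E_l$ by $L^2(A_l,\nu;\mathbb R\oplus\mathcal V)$. The marked vectors become
$$x_l=(1,0),\qquad y_{lk}=(0,\tilde v_{lk}),\qquad z_{ls}=(\lambda_{a,s},0). \tag{A.3}$$

In either case, $\dim E_l\ge n+r+1+k_0$ for large $d$. Identify $E_l$ isometrically with $\mathbb R^{n+r+1}\oplus E_l^\circ$, so that the marked vectors become the columns of the square root of their Gram matrix. The compressed operator is then the direct sum of a matrix of fixed size and of scalar operators on the spaces $E_l^\circ$, each of dimension at least $k_0$.

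Consequently, its values $\mu_k^\pm$, $k\le k_0$, are given by one fixed function of $\tau^{-1}$, $(U_{lk})$ and the Gram matrices. This function is continuous wherever the vectors $\sum_lz_{ls}$ are linearly independent. By F.2, they are so in (A.3).

*Step 4: convergence of the arguments.* By (P3), $(U_{lk})$ converges in law to $(\mathbb W(\tilde u_{lk}))$. Inner products among the $x_l$ and $z_{ls}$ converge by F.2.

Given $\{Y_t\}$, the vectors $(V_{i,k})_k$, $i\in I_l$, are i.i.d. and centered. Their unconditional fourth moments are bounded, by (P2). A conditional Chebyshev inequality shows that $\langle y_{lk},x_l\rangle$ and $\langle y_{lk},z_{ls}\rangle$ tend to zero in probability, and that
$$\langle y_{lk},y_{lk'}\rangle=\frac{|I_l|}{d}\cdot\frac1T\sum_t\mathbb E[\tilde v_{lk}\tilde v_{lk'}\mid Y=Y_t]+o_p(1)\ \xrightarrow{\ p\ }\ \nu(A_l)\langle\tilde v_{lk},\tilde v_{lk'}\rangle .$$
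These limits are the inner products of the vectors (A.3). The continuous mapping theorem completes the proof. ∎

**Proof of Theorem 3.2.** Fix $a\in\mathcal A$ and $n\ge1$. By F.3, there are $b_1,\dots,b_n\in\mathcal A$ whose loadings are nonzero and distinct up to sign. We claim that $v_{ab_1},\dots,v_{ab_n}$ are linearly independent.

Suppose that $\sum_jt_jv_{ab_j}=0$ is a nontrivial relation. Discard the zero coefficients, and order the rest as in Lemma A.3. By Lemma A.1(2), there are $x,x_0$ in the support of $F_{\theta_a}$ such that
$$g_j=\psi_{ab_j}(x,\cdot)-\psi_{ab_j}(x_0,\cdot)$$
is not constant on the support of $F_{\theta_{b_1}}$ when $j=1$.

Given $Y$, both $\{X_a=x\}$ and $\{X_a=x_0\}$ have positive probability. Evaluate the relation on these two events and subtract. This gives $\sum_jt_jm_{b_j}^{g_j}=0$ almost everywhere on $\mathbb R^r$, and hence everywhere on $\mathbb C^r$. It follows that $m_{b_1}^{g_1}(\mathrm is\xi)=O(e^{(1-\delta)s^2/2})$, which contradicts Lemma A.3. The claim is proved.

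Define $B_a:L^2(\nu)\to\mathcal V$ by $B_af=\int v_{ab}f(b)\,\nu(db)$. Averaging over small balls shows that every $v_{ab}$, $b\in\mathcal A$, lies in the closure of its range. So $B_a$ has infinite rank. The same is true of its restriction to $H_0$, which has codimension $r$.

For $f\in H_0$, the function $Bf$ is continuous on the support of $\nu$. So $Bf=0$ implies $B_af=0$. Hence $B$ has infinite rank.

Let $B=O|B|$ be the polar decomposition, and let $E$ be the span of the first $k$ eigenvectors of $|B|$. For a unit vector $f\in E$ and $\vartheta\in[0,\pi/2]$, the unit vectors $x_\pm=(f\cos\vartheta,\pm Of\sin\vartheta)$ satisfy
$$\pm\langle x_\pm,\mathcal K_0x_\pm\rangle\ge-\|\mathbb G\|\cos^2\vartheta+2\beta_k\sin\vartheta\cos\vartheta .$$
The maximum of the right side over $\vartheta$ is
$$\tfrac12\Big(\sqrt{\|\mathbb G\|^2+4\beta_k^2}-\|\mathbb G\|\Big)\ge\frac{\beta_k^2}{\beta_k+\|\mathbb G\|}.$$
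This proves (3.4). The last assertion follows from Theorem 3.1. ∎

**Proof of Corollary 3.1.** Part 1 follows from (A.1) and $R\succeq cI$. Part 2 follows from Theorem 3.2.

For part 3, suppose that $\tau\ge c>0$ along a subsequence. By Lemma A.4,
$$\widehat e_d\le f_d'\widehat Rf_d\le1+\tau(\zeta_T+o_p(1)).$$
Along this subsequence, the right side is negative with probability bounded away from zero. ∎

### A.3 Proof of Lemma 3.1

Assumption L.1 is clear. Let $S$ consist of $x,\tilde x,x^2,\tilde x^2,x\tilde x$ and, in the categorical case, the category indicators of each argument. Near the model values, $\widehat\theta_i$, $\widehat\theta_j$ and $\widehat R_{X,ij}$ are smooth functions of the sample mean of $S$.

Put $Q_n(\theta)=\Phi^{-1}(F_\theta(n))$, so that $G_\theta(z)=\sum_n\mathbf 1\{z>Q_n(\theta)\}$. The derivative in $\rho$ of a bivariate normal quadrant probability is the density $\phi_2$ at its corner. Therefore
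$$\operatorname{Cov}_\rho(G_\theta(Z),G_{\tilde\theta}(\tilde Z))=\sum_{m,n}\int_0^\rho\phi_2(Q_m(\theta),Q_n(\tilde\theta);s)\,ds, \tag{A.4}$$
where the sum runs over the finite thresholds. For categorical marginals, this is a finite sum of $C^\infty$ functions.

In the other two cases, locally uniformly in $\theta$, the probabilities satisfy $|\partial_\theta p_n|\le C(1+n)p_n$, and $p_{n+1}/p_n\le c<1$ for large $n$. Hence $Q_n^2\ge cn$ for large $n$. By Mills' ratio, $|\partial_\theta Q_n|\le C(1+n)$. The density $\phi_2(z,\tilde z;s)$ and its first derivatives are $O(e^{-(z^2+\tilde z^2)/5})$, locally uniformly in $s$. So (A.4) can be differentiated term by term and is $C^1$.

In all three cases, $\partial_\rho L>0$. The implicit function theorem gives Assumption L.2 and the stated smoothness. The only coordinate of $S$ that involves both arguments is $x\tilde x$, and the derivative of $\Upsilon$ in this coordinate is positive. This gives (3.5). ∎

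### A.4 Proofs of results in Section 4

**Proof of Proposition 4.1.**

*Part 1.* The first claim follows from Theorem 3.2. For the second, fix $k$. Since $\mathcal K_0$ is compact, $\mathbb P(\mu_k^+(\mathcal K_0)>\mu_n^+(\mathcal K_0))\to1$ as $n\to\infty$. So for large $n$, with limiting probability close to one, some gap between $\widehat e_{r+k}$ and $\widehat e_{r+n}$ is of order $\tau$ and exceeds $\delta$.

*Preliminary bounds.* By (A.1) and Weyl's inequality, $\widehat e_k\asymp d$ in probability for $k\le r$, and $|\widehat e_k|=O_p(1+\tau)$ for $k>r$. Since $\operatorname{tr}\widehat R=d$, for fixed $q\ge r$ we have
$$\sum_{k>q}\widehat e_k=\sum_i\sigma_i^2+O_p(1+\tau).$$
Put $\mathcal E_q=\sum_{k>q}\widehat e_k^2$. Since $\tau=o(d)$, with probability tending to one,
$$\widehat e_{q+1}\ge c\qquad\text{and}\qquad \mathcal E_q\ge cd. \tag{A.5}$$
Also, $\mathcal E_r\le\|N\|_F^2=O_p(d+\tau^2)$ by the Hoffman–Wielandt inequality.

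*Part 2.* We have
$$\mathrm{IC}(q)-\mathrm{IC}(q+1)=\log\big(1+\widehat e_{q+1}^2/\mathcal E_{q+1}\big)-g(d,T).$$
For $q<r$, the ratio $\widehat e_{q+1}^2/\mathcal E_{q+1}$ is bounded away from zero in probability, while $g(d,T)\to0$. So the criterion does not underestimate. Now let $r\le q<r_{\max}$.

Suppose that $d^2/(T\log T)\to\infty$. By Theorem 3.2, the ratio is at least of order $\tau^2/(d+\tau^2)=d/(d+T)$. This dominates $g(d,T)$, both when $d\le T$ and when $d>T$. So the criterion decreases all the way to $r_{\max}$.

Suppose that $d^2/(T\log T)\to0$. Then eventually $d\le T$, so $g(d,T)\asymp(\log d)/d$. Also $\tau^2=o(\log d)$, because either $\tau\le1$ or $\log T\le2\log d$. By (A.5), the ratio is $O_p((1+\tau^2)/d)=o_p(g(d,T))$. So the criterion increases after $r$.

*Part 3.* Let $\star$ denote one of the $2J$ subsamples. The linearization of Lemma A.1 gives, uniformly in $i\ne j$,
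$$\sqrt T(\widehat R^\star-\widehat R)_{ij}=\Delta^\star_{ij}+o_{L^2}(1),\qquad \Delta_{ij}^\star=\sqrt T\,(\operatorname{ave}_\star-\operatorname{ave}_{\rm all})\,h^\circ_{a_ia_j},$$
where $\operatorname{ave}$ is an average over time. If the $\theta_i$ are re-estimated on the subsample, then $h^\circ=h$. Otherwise $h^\circ$ is the part of $h$ that comes from $\widehat R_X$. In both cases it is continuous into $L^8$.

Take $\zeta_T$ from Lemma A.4, and put $\pi_x=\lim\mathbb P(\zeta_T>x)>0$. Fix a pair of types and apply (P3). The limit of $\Delta^\star_{ij}$ is a functional of the Brownian bridge, and the limit of $\zeta_T$ is a functional of the endpoint. So the two limits are independent. Since (P2) gives uniform integrability,
$$\lim\mathbb E[(\Delta_{ij}^\star)^2\mathbf 1\{\zeta_T>x\}]\le C\pi_x,$$
where $C$ does not depend on $x$. By (P1), these expectations are equicontinuous in the pair of types. The convergence is therefore uniform on $\mathcal A^2$.

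Sum over $i$, $j$ and $\star$, and apply Markov's inequality. This gives a constant $C_1$, not depending on $x$, such that
$$\liminf\mathbb P\Big(\zeta_T>x,\ \max_\star\|\widehat R^\star-\widehat R\|_F\le C_1\tau\Big)\ge\pi_x/2. \tag{A.6}$$

Let $(e,z)$ be the $(r+1)$th eigenpair of $\widehat R^{(-j)}$, and let $P=P_r(\widehat R^{(-j)})$. Lemmas A.2 and A.4 give $\widehat e_{r+1}\ge\tau(\zeta_T+o_p(1))$. So on the event in (A.6), apart from a set of vanishing probability,
$$e\ge(x-1-C_1)\tau,\qquad z'\widehat R^{(j)}z\ge e-2C_1\tau .$$
For large $x$, we have $e>0$ and hence $P\succeq0$. Since $z'Pz=0$, it follows that $z'\operatorname{off}(\widehat R^{(j)}-P)z\ge z'\widehat R^{(j)}z-1$.

Passing from $q=r$ to $q=r+1$ therefore changes the $j$th term of the criterion by
$$e^2\|\operatorname{off}(zz')\|_F^2-2e\,z'\operatorname{off}(\widehat R^{(j)}-P)z\ \le\ -e\,(e-4C_1\tau-2).$$
Since $\liminf\tau>0$, a large fixed $x$ makes this negative for every $j$.

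*Part 4.* For each fixed $k>r$, the eigenvalue $\widehat e_k$ is of exact order $1+\tau$ in probability. This follows from Theorem 3.2 along subsequences where $\tau\to\infty$, and from (A.5) along subsequences where $\tau$ is bounded. Hence $\widehat e_r/\widehat e_{r+1}\to\infty$ in probability, and all the other ratios are $O_p(1)$. ∎

**Proof of Theorem 4.1.** The reproducing kernel Hilbert space $\mathcal S$ of $\mathsf k$ is the Sobolev space $H^{2D}(\mathbb R^D)$. By the Sobolev embedding, $\|g\|_{\mathcal S}$ controls the supremum of every derivative of $g$ up to order $D$.

Define $\mathsf F,\widehat{\mathsf F}:\mathcal S\to\mathbb R^d$ by $\mathsf Fg=(g(a_i))_i$ and $\widehat{\mathsf F}g=(g(\widehat a_i))_i$. The kernel matrix equals $\widehat{\mathsf F}\widehat{\mathsf F}^*$, so
$$\|\Pi\widehat{\mathsf F}\|^2\le\frac{\omega d}T,\qquad I-\Pi\preceq\frac T{\omega d}\widehat{\mathsf F}\widehat{\mathsf F}^*. \tag{A.7}$$

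The extended types $\bar a_i=(a_i,\gamma_i)$ and the points $(a_i,0)$ lie in a fixed compact convex set of admissible parameters. Conditionally on $\Gamma$, Lemma A.1 and the decomposition (3.2) apply to the extended types.

*Step 1: the estimated types.* We have $\|\widehat R-\Lambda\Lambda'\|=O_p(1+\ell+\tau)=O_p(\tau)$. By Weyl's inequality, $\|\widehat\Lambda\widehat\Lambda'-\Lambda\Lambda'\|_F\le2\sqrt{2r}\,\|\widehat R-\Lambda\Lambda'\|$. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O\text{ orthogonal}}\|\widehat\Lambda O-\Lambda\|_F^2\le\frac{\|\widehat\Lambda\widehat\Lambda'-\Lambda\Lambda'\|_F^2}{2(\sqrt2-1)\,\mu_r^+(\Lambda'\Lambda)} .$$
The right side is $O_p(d/T)$. The kernel is radial, so rotating $\widehat\Lambda$ does not change $\Pi$, and we may assume that the minimum is attained at $O=I$.

By (P1), also $\sum_i|\widehat\theta_i-\theta_i|^2=O_p(d/T)$. Therefore
$$\|\widehat{\mathsf F}-\mathsf F\|^2\le C\sum_i|\widehat a_i-a_i|^2=O_p(d/T),\qquad \|\Pi\mathsf F\|^2=O_p(\omega d/T). \tag{A.8}$$

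*Step 2: a finer expansion.* Since $\Upsilon$ is $C^2$ near the model values, (P2) shows that the linearization error of each $\widehat R_{ij}$ is $O(1/T)$ in $L^2$. These errors have Frobenius norm $O_p(d/T)$.

Let $\Xi$ be the $d\times T$ matrix of counts minus their conditional means given the factors. By (3.5), the $w$-terms contribute the off-diagonal part of the Hadamard product $T^{-1}(c_{\bar a_i\bar a_j})\circ\Xi\Xi'$. Given the factors, the entries of $\Xi$ are independent, centered and bounded. So $\|\Xi\|^2=O_p(d+T)$ (Vershynin, 2018, Theorem 4.4.5).

The function $c_{ab}$ is smooth. After a smooth cutoff, it is an absolutely convergent integral of products $e^{\mathrm i\xi'a}e^{\mathrm i\eta'b}$. Hadamard multiplication by $(c_{\bar a_i\bar a_j})$ therefore increases the operator norm by at most a constant factor.

Define
$$q_i(b)=T^{-1/2}\sum_t\big(\tfrac12u_{\bar a_ib}+v_{\bar a_ib}\big)(Y_t,Y_t^{\rm w},\varepsilon_{i,t}),\qquad \mathsf Q_{ji}=q_i(\bar a_j).$$
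All diagonal corrections are bounded, because $h$ is bounded. We obtain
$$\big\|\widehat R-\Lambda\Lambda'-\Gamma\Gamma'-T^{-1/2}(\mathsf Q+\mathsf Q')\big\|=O_p(1+d/T). \tag{A.9}$$

*Step 3: the ghosts are removed.* For categorical marginals, $u_{ab}$ and $v_{ab}$ are finite sums. They depend on $b$ only through smooth coefficients and through the conditional category probabilities, which are differences of values of $\Phi$. Their derivatives in $b$ of every order are thus centered and bounded by polynomials in the factors, locally uniformly in the types. By (P1), every derivative of $q_i$ has a locally bounded second moment.

Let $g_i$ be $q_i(\cdot,0)$ multiplied by a fixed smooth cutoff that equals one on $\mathcal A$. Conditionally on $\Gamma$,
$$\mathbb E\|g_i\|_{\mathcal S}^2\le C,\qquad \mathbb E|\mathsf Q_{ji}-g_i(a_j)|^2\le C|\gamma_j|^2 .$$
Together with (A.8), this gives
$$\|\Pi\mathsf Q\|\le\|\Pi\mathsf F\|\Big(\sum_i\|g_i\|_{\mathcal S}^2\Big)^{1/2}+O_p(\sqrt{d\ell})=O_p\big(d\sqrt{\omega/T}+\sqrt{d\ell}\big).$$
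The columns of $\Lambda$ are images under $\mathsf F$ of fixed elements of $\mathcal S$, so $\|\Pi\Lambda\|^2=O_p(\omega d/T)$. Since $2\sqrt{\ell d/T}\le\omega d/T+\ell/\omega$, the expansion (A.9) yields
$$\|\Pi(\widehat R-\Gamma\Gamma')\Pi\|=O_p(1+\omega d/T)+o_p(\ell). \tag{A.10}$$

*Step 4: the weak factors survive.* Cover $\mathcal A$ by $O(\sqrt T)$ disjoint cubes of side $T^{-1/(2D)}$. Let $\mathsf P$ be the orthogonal projection onto the vectors $(g(a_i))_i$, where $g$ is a polynomial of degree less than $D$ on each cube. This projection is deterministic and has rank $O(\sqrt T)=o(d)$.

Taylor's theorem gives $\|(I-\mathsf P)\mathsf F\|^2\le Cd/T$. By (A.7) and (A.8),
$$\|(I-\Pi)(I-\mathsf P)\|^2\le\frac T{\omega d}\|(I-\mathsf P)\widehat{\mathsf F}\|^2=O_p(1/\omega).$$
By Assumption W,
$$\mathbb E\|\mathsf P\Gamma\|_F^2\le\frac\ell d\operatorname{rank}\mathsf P+\sum_i|\mathbb E\gamma_i|^2=o(\ell).$$
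Since $\|\Gamma\|=O_p(\sqrt\ell)$, we get $\|(I-\Pi)\Gamma\|=o_p(\sqrt\ell)$. Hence $\|\Pi\Gamma\Gamma'\Pi-\Gamma\Gamma'\|=o_p(\ell)$. With (A.10), this proves the first assertion.

Finally, suppose that $\ell=o(\tau)$, so that $\|\Gamma\Gamma'\|=o_p(\tau)$. Since $d^{-1}\sum_i\mathbb E|\gamma_i|^2\to0$, uniform continuity of $h$ and (P1) show that replacing each $\bar a_i$ by $(a_i,0)$ changes $d^{-1}M(h)$ by $o_p(1)$ in Frobenius norm. The proof of Theorem 3.1 uses the dynamics only through (P1)–(P3), so it applies with $\kappa=0$. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81, 1203–1227.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bandeira, A. S., Lodhia, A. and Rigollet, P. (2017). Marčenko–Pastur law for Kendall's tau. *Electron. Commun. Probab.* 22.

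Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Brandenburg, N. (2024). Factor retention in ordered categorical variables: Benefits and costs of polychoric correlations in eigenvalue-based testing. *Behav. Res. Methods* 56, 7241–7260.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika* 109, 769–782.

Düker, M.-C., Lund, R. and Pipiras, V. (2024). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. *Electron. J. Stat.* 18.

Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. *Ann. Statist.* 44, 219–254.

Ferguson, G. A. (1941). The factorial interpretation of test difficulty. *Psychometrika* 6, 323–329.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23, 23–57.

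Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *J. Amer. Statist. Assoc.* 118, 596–606.

Kim, Y., Düker, M.-C., Fisher, Z. F. and Pipiras, V. (2023). Latent Gaussian dynamic factor modeling and forecasting for multivariate count time series. arXiv:2307.10454.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113–167.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. *Ann. Statist.* 40, 694–726.

Li, Z., Wang, C. and Wang, Q. (2021). On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. arXiv:2109.13624.

McDonald, R. P. and Ahlawat, K. S. (1974). Difficulty factors in binary data. *Br. J. Math. Stat. Psychol.* 27, 82–99.

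Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika* 44, 443–460.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Rev. Econ. Stat.* 92, 1004–1016.

Pearson, K. (1900). On the correlation of characters not quantitatively measurable. *Phil. Trans. R. Soc. A* 195, 1–47.

Qiu, J., Li, Z. and Yao, J. (2023). Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. arXiv:2309.00870.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Timmerman, M. E. and Lorenzo-Seva, U. (2011). Dimensionality assessment of ordered polytomous items with parallel analysis. *Psychol. Methods* 16, 209–220.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. 33rd ICML*, 964–973.

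Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22, 1184–1226.
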